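# A SHORT CONVERGENCE PROOF FOR A GENERALIZED HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Sahu and Yao on a hybrid steepest descent method in Hilbert space. The theorem concerns a strongly monotone, Lipschitzian variational inequality over the fixed point set of a uniformly continuous nearly asymptotically nonexpansive mapping. Strong convergence is deduced from the one-step error estimate itself, so asymptotic regularity of the iterates need not be established. Two constants in the published statement are corrected. A small addition to the proof shows that, under the same conditions on the parameters, continuity of the mapping suffices and the hypothesis on its consecutive powers can be omitted.

**Keywords.** Demiclosedness; Fixed point; Hybrid steepest descent method; Nearly asymptotically nonexpansive mapping; Variational inequality.

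**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $C$ is a closed convex subset of a real Hilbert space $X$, and to avoid trivialities it has more than one point. Given $\mathscr F:C\to X$ and a nonempty closed convex set $D\subseteq C$, the variational inequality problem $\mathrm{VIP}_D(\mathscr F,C)$ asks for $x^*\in D$ with

$$\langle \mathscr F(x^*),z-x^*\rangle\ge 0\quad\text{for all } z\in D. \tag{1.1}$$

When $\mathscr F$ is strongly monotone and Lipschitzian, the projected gradient method solves (1.1) at the cost of one projection onto $D$ per step. If $D$ is the fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping, Yamada's hybrid steepest descent method [12] replaces the projection by an evaluation of $T$. Sahu and Yao [7, Theorem 3.2] carried this idea over to uniformly continuous nearly asymptotically nonexpansive mappings, which may fail to be Lipschitzian. Under conditions (A1)–(A4) of Section 3, they obtained strong convergence of the scheme

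$$y_n=x_n-\alpha_n\mu\mathscr F(x_n),\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nT^ny_n. \tag{1.2}$$

Their proof is the only one known to us. Its longest part establishes the asymptotic regularity $x_n-Tx_n\to0$. For this, the iteration is rewritten in terms of an auxiliary sequence, the increments of that sequence are estimated, Suzuki's lemma [9] is applied, and the outcome is transferred to $T$ through a family of averaged mappings. The proof also needs a demiclosedness principle and a separate result from [6] on the convexity of $\mathrm{Fix}(T)$. This suggests a question.

**Problem 1.1.** Can the convergence of (1.2) be proved directly, without first proving asymptotic regularity?

In Section 3 we show that it can. The derivation of the error estimate in [7] produces a negative multiple of $\|y_n-T^ny_n\|^2$, which is discarded there. We keep it. On any sequence of indices where the estimate is too weak to force convergence, this residual is automatically $O(\alpha_n)$, and one weak limit gives a contradiction. The whole asymptotic regularity argument, including Suzuki's lemma, thus disappears. Demiclosedness and the convexity of $\mathrm{Fix}(T)$ both come from a single inequality for an affine function. Only textbook facts are used without proof.

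The principle that residuals need only vanish along suitable subsequences is known. It underlies the lemmas of Maingé [3], Saejung and Yotkaew [5], and He and Yang [2]. We avoid these lemmas, and the case distinction behind them, by placing the residual divided by $\alpha_n$ inside an elementary scalar recursion. That device is also borrowed, from work on split fixed point problems (cf. Wang and Xu [10]). Our contribution is the resulting proof of the Sahu–Yao theorem (Theorem 3.2) and the removal of (A4) and of the uniformity of the continuity of $T$ (Theorem 3.3). The two corrected constants are explained in Remark 3.1. Section 4 records a consequence for convex minimization.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $B_r[x]$ for the closed ball of radius $r$ about $x$. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $p\in D$ equals $P_Dx$ exactly when $\langle x-p,z-p\rangle\le0$ for all $z\in D$. For $u,v\in X$ and $\lambda\in[0,1]$,

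$$\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2. \tag{2.1}$$

The two lemmas of this section are standard. We include their proofs for completeness.

**Lemma 2.1** (cf. [11]). *Let $w_n,e_n\ge0$, $\theta_n\in(0,1]$ and $\sigma_n\in\mathbb R$ satisfy*
$$w_{n+1}\le(1-\theta_n)w_n+\theta_n\sigma_n+e_n.$$
*If $\sum\theta_n=\infty$, $\sum e_n<\infty$ and $\limsup\sigma_n\le0$, then $w_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $\sum_{n\ge N}e_n\le\varepsilon$ and $\sigma_n\le\varepsilon$ for $n\ge N$. Iterating $w_{n+1}-\varepsilon\le(1-\theta_n)(w_n-\varepsilon)+e_n$ gives $w_{n+1}\le2\varepsilon+w_N\prod_{i=N}^n(1-\theta_i)$, and the product tends to $0$. □

### 2.1. Monotone operators

From now on, $\mathscr F:C\to X$ is $\eta$-strongly monotone and $L$-Lipschitzian with $\eta,L>0$, that is,

$$\langle\mathscr F(x)-\mathscr F(y),x-y\rangle\ge\eta\|x-y\|^2,\qquad\|\mathscr F(x)-\mathscr F(y)\|\le L\|x-y\|$$

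for all $x,y\in C$. In particular $\eta\le L$. We fix $\mu\in(0,2\eta/L^2)$ and put

$$\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}\in(0,1]. \tag{2.2}$$

**Lemma 2.2** ([12]). *For $\alpha\in(0,1]$, the mapping $I-\alpha\mu\mathscr F$ is $(1-\tau\alpha)$-Lipschitzian.*

*Proof.* Let $G=I-\mu\mathscr F$. Expanding the square gives
$$\|Gx-Gy\|^2\le(1-2\mu\eta+\mu^2L^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
Now use $I-\alpha\mu\mathscr F=(1-\alpha)I+\alpha G$. □

### 2.2. Lipschitzian type mappings

**Definition 2.1** (cf. [6]). Let $k_n\ge1$ and $a_n\ge0$, with $k_n\to1$ and $a_n\to0$. We call $T:C\to C$ *nearly asymptotically nonexpansive with sequence* $\{(k_n,a_n)\}$ if

$$\|T^nx-T^ny\|\le k_n(\|x-y\|+a_n)\quad\text{for all }x,y\in C,\ n\in\mathbb N. \tag{2.3}$$

In [7], $k_n$ is the least constant satisfying (2.3) and is written $\eta(T^n)$. We do not need its minimality.

## 3. Main results

We first prove convexity of the fixed point set and demiclosedness together. The statements are known from [6, Corollary 4.3] and [7, Theorem 3.1], and the argument is a variant of the classical ones of Opial [4] and of Goebel and Kirk [1].

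**Theorem 3.1.** *Let $T:C\to C$ be continuous and nearly asymptotically nonexpansive. A point $z\in C$ is fixed by $T$ in each of the following cases:*

(a) *$z$ lies on the segment joining two fixed points $p$ and $q$;*

(b) *$u_j\rightharpoonup z$ for a sequence $\{u_j\}$ in $C$ with $\lim_{m}\limsup_{j}\|u_j-T^mu_j\|=0$.*

*Proof.* The function

$$h_m(u)=\|u-T^mz\|^2-\|u-z\|^2=\|z-T^mz\|^2+2\langle u-z,z-T^mz\rangle$$

is affine and weakly continuous. For $u\in C$ with $t=\|u-z\|\le R$, (2.3) gives $h_m(u)\le(\|u-T^mu\|+k_m(t+a_m))^2-t^2$. This bound is nondecreasing in $t\ge0$ because $k_m\ge1$, so

$$h_m(u)\le\big(\|u-T^mu\|+k_m(R+a_m)\big)^2-R^2. \tag{3.1}$$

In case (a), take $R=\|p-q\|$ and use $h_m(z)\le\max\{h_m(p),h_m(q)\}$. In case (b), take $R=\sup_j\|u_j-z\|<\infty$ and use $h_m(z)=\lim_jh_m(u_j)$. In both cases (3.1) yields $\|z-T^mz\|^2=h_m(z)\to0$. By continuity, $Tz=\lim_mT^{m+1}z=z$. □

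The algorithm and the assumptions are those of [7].

**Algorithm 3.1.** Choose $x_1\in C$, $\{\alpha_n\}\subset(0,1]$ and $\{\lambda_n\}\subset(0,1)$, and compute $y_n$ and $x_{n+1}$ from (1.2).

- (A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (A2) $0<a\le\lambda_n\le b<1$ for all $n$.
- (A3) $\sum(k_n-1)<\infty$ and $a_n/\alpha_n\to0$. We let $K$ be an upper bound of $\{a_n/\alpha_n\}$.
- (A4) $T^nx_n-T^{n+1}x_n\to0$ and $T^ny_n-T^{n+1}y_n\to0$.

**Theorem 3.2.** *Let $T:C\to C$ be uniformly continuous and nearly asymptotically nonexpansive with sequence $\{(k_n,a_n)\}$, and let $\mathrm{Fix}(T)\ne\emptyset$. Let $\mathscr F,\mu,\tau$ be as in Section 2.1, with $(I-\alpha\mu\mathscr F)(C)\subseteq C$ for all $\alpha\in(0,1]$. Under* (A1)–(A3), *the following hold.*

**(a)** *$\mathrm{VIP}_{\mathrm{Fix}(T)}(\mathscr F,C)$ has exactly one solution $x^*$.*

**(b)** *Algorithm 3.1 is well defined and $\{x_n\}\subset B_r[x^*]\cap C$. Here $r=r_0\prod_{n\ge1}k_n<\infty$, and $r_0$ is any positive number with*

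$$\max\Big\{\|x_1-x^*\|,\ \frac1\tau\big(\mu\|\mathscr F(x^*)\|+K\big)\Big\}\le r_0. \tag{3.2}$$

**(c)** *For every $n$,*

$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&(1-\tau\alpha_n)\|x_n-x^*\|^2+\mu^2\alpha_n^2\|\mathscr F(x^*)\|^2+2\alpha_n^2\mu^2Lr\|\mathscr F(x^*)\|\\&+2\mu\alpha_n\langle\mathscr F(x^*),x^*-x_n\rangle+(k_n^2-1)\|y_n-x^*\|^2\\&+k_n^2(2\|y_n-x^*\|+a_n)a_n.\end{aligned} \tag{3.3}$$

*If* (A4) *holds as well, then $x_n\to x^*$ strongly.*

*Proof.* **(a)** The set $D=\mathrm{Fix}(T)$ is closed by continuity and convex by Theorem 3.1(a). The solutions of (1.1) are the fixed points of $P_D(I-\mu\mathscr F):D\to D$. This mapping is a contraction by Lemma 2.2, so it has exactly one fixed point.

**(b)** Both steps of (1.2) stay in $C$. Put

$$s_n=\|x_n-x^*\|,\quad t_n=\|y_n-x^*\|,\quad d_n=\|y_n-T^ny_n\|,\quad g=\mu\mathscr F(x^*),\quad c=a(1-b).$$

Both $y_n$ and $T^ny_n$ lie within $k_n(t_n+a_n)$ of $x^*$, so (2.1) gives

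$$s_{n+1}^2\le k_n^2(t_n+a_n)^2-c\,d_n^2. \tag{3.4}$$

Let $v_n=x_n-x^*-\alpha_n\mu(\mathscr F(x_n)-\mathscr F(x^*))$. By (1.2) and Lemma 2.2,

$$y_n-x^*=v_n-\alpha_ng,\qquad\|v_n\|\le(1-\tau\alpha_n)s_n. \tag{3.5}$$

Hence
$$t_n+a_n\le(1-\tau\alpha_n)s_n+\alpha_n(\|g\|+K)\le\max\{s_n,r_0\},$$
and so $s_{n+1}\le k_n\max\{s_n,r_0\}$. By induction, $s_n\le r_0k_1\cdots k_{n-1}\le r$, and then also $t_n\le r$. The number $r$ is finite by (A3).

**(c)** Squaring in (3.5) and using $\|v_n-(x_n-x^*)\|\le\alpha_n\mu Lr$, we get

$$t_n^2\le(1-\tau\alpha_n)s_n^2+\alpha_n^2\|g\|^2+2\alpha_n^2\mu Lr\|g\|+2\alpha_n\langle g,x^*-x_n\rangle.$$

Since $k_n^2(t_n+a_n)^2=t_n^2+(k_n^2-1)t_n^2+k_n^2(2t_n+a_n)a_n$, inequality (3.4) now gives (3.3), with the extra term $-c\,d_n^2$ on the right. Keeping that term, we have

$$s_{n+1}^2\le(1-\tau\alpha_n)s_n^2+\alpha_n\sigma_n+e_n,\qquad\sigma_n=2\langle g,x^*-x_n\rangle+\delta_n-\frac{c\,d_n^2}{\alpha_n}, \tag{3.6}$$

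where, by (A1) and (A3), $e_n=(k_n^2-1)r^2$ is summable and

$$\delta_n=\alpha_n\big(\|g\|^2+2\mu Lr\|g\|\big)+k_n^2(2r+a_n)\frac{a_n}{\alpha_n}\to0.$$

By Lemma 2.1 with $\theta_n=\tau\alpha_n$, it suffices to show that $\limsup\sigma_n\le0$.

Suppose instead that $\sigma_n\ge\varepsilon>0$ for all $n$ in an infinite set $J$. All limits below are taken along $J$, and after shrinking $J$ we may assume that $x_n\rightharpoonup z\in C$. Since $x_n-y_n=\alpha_n\mu\mathscr F(x_n)\to0$, also $y_n\rightharpoonup z$. The inequality $\sigma_n>0$ forces

$$c\,d_n^2\le\alpha_n(2r\|g\|+\delta_n)\to0.$$

By (A4) and uniform continuity,

$$y_n-Ty_n=(y_n-T^ny_n)+(T^ny_n-T^{n+1}y_n)+\big(T(T^ny_n)-Ty_n\big)\to0.$$

Each $T^i$ is uniformly continuous, so $y_n-T^my_n=\sum_{i=0}^{m-1}\big(T^iy_n-T^i(Ty_n)\big)\to0$ for every $m$. Theorem 3.1(b) gives $z\in\mathrm{Fix}(T)$. But then, by (1.1),

$$\varepsilon\le\limsup_{n\in J}\sigma_n\le2\langle g,x^*-z\rangle\le0,$$

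a contradiction. □

**Remark 3.1.** Theorem 3.2 is [7, Theorem 3.2] with two constants corrected.

(i) In [7, Lemma 2.3], $\tau$ is misprinted as the square root in (2.2). With that value and $T=\mathscr F=I$, $\eta=L=1$, $\mu=1/4$, $x_1\neq0$, estimate (3.3) would say $(1-\alpha_n/4)^2\le1-3\alpha_n/4$, which is false. Formula (2.2) is Yamada's constant.

(ii) In [7], $r$ is described as a positive constant obeying the bound (3.2). Our $r$ is such a constant, and it equals $r_0$ when all $k_n=1$. The proof in [7] admits every such constant by asserting $\prod k_n=1$, which does not follow from (A3). The next example shows that both (b) and (3.3) can fail for $r=r_0$.

**Example 3.1.** Let $C=X=\mathbb R^3$ and $T(u_1,u_2,u_3)=(9u_2,0,u_3)$. For $n\ge2$, $T^n$ is the orthogonal projection onto the third axis, which is $\mathrm{Fix}(T)$. Thus (A4) holds, and with $a_n=K=0$ the least constants in (2.3) are $k_1=9$ and $k_n=1$ for $n\ge2$. Let $\mathscr F(u)=u+(1,0,0)$ and $\eta=L=\mu=1$, so that $\tau=1$ and $x^*=0$.

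Take $x_1=(0,1,0)$, $\lambda_n=1/2$, $\alpha_1=1/2$, and $\alpha_n=1/(n-1)$ for $n\ge2$. Then $r_0=1$ satisfies (3.2), but $x_2=(2,1/4,0)\notin B_1[0]$. Moreover, for $n=2$ and $r=1$ the right side of (3.3) equals $-1$.

The next theorem is not needed for Theorem 3.2. It removes two hypotheses by keeping two consecutive residuals instead of one. The use of consecutive residuals to pass from $T^n$ to $T$ goes back to Schu [8].

**Theorem 3.3.** *In Theorem 3.2, replace uniform continuity of $T$ by continuity, omit* (A4), *and keep the other hypotheses. Then* (a), (b) *and* (3.3) *hold, and $x_n\to x^*$ strongly.*

*Proof.* The preceding proof, up to and including (3.6), used neither (A4) nor the uniformity of the continuity. For $n\ge2$ put $w_n=s_n^2+\frac c2d_{n-1}^2$. Then (3.6) can be rewritten as $w_{n+1}\le(1-\tau\alpha_n)w_n+\alpha_n\sigma_n'+e_n$, where

$$\sigma_n'=2\langle g,x^*-x_n\rangle+\delta_n-\frac{c}{2\alpha_n}\big(d_n^2+(1-\tau\alpha_n)d_{n-1}^2\big).$$

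Suppose that $\sigma_n'\ge\varepsilon>0$ and $x_n\rightharpoonup z$ along an infinite set $J$. As before, it suffices to prove $z\in\mathrm{Fix}(T)$. This time both $d_n\to0$ and $d_{n-1}\to0$ along $J$.

For sequences in $C$, write $p_n\approx q_n$ if $p_n-q_n\to0$ along $J$. By (2.3), this relation is preserved when $T^n$ is applied to both sides, and likewise for $T^{n-1}$. We have $x_n\approx y_n$, and also $x_n\approx y_{n-1}$ because $\|x_n-y_{n-1}\|\le d_{n-1}$. Therefore

$$T^nx_n\approx T^ny_n\approx x_n,\qquad T^{n-1}x_n\approx T^{n-1}y_{n-1}\approx x_n.$$

Fix $m$ and put $u_n=T^{m(n-1)}x_n$. Using each of these two relations $m$ times gives $u_n\approx x_n$ and $T^mu_n=T^{mn}x_n\approx x_n$. Hence

$$\limsup_{n\in J}\|x_n-T^mx_n\|=\limsup_{n\in J}\|T^mu_n-T^mx_n\|\le k_ma_m.$$

Since $k_ma_m\to0$, Theorem 3.1(b) gives $z\in\mathrm{Fix}(T)$. □

## 4. Applications

The same two hypotheses can be removed from the minimization result [7, Theorem 4.1].

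**Theorem 4.1.** *Let $\psi:X\to\mathbb R$ be convex and continuously differentiable, with $\mathbb S=\arg\min_C\psi\ne\emptyset$. Suppose that $T=I-\nabla\psi$ maps $C$ into $C$ and is nearly asymptotically nonexpansive there with sequence $\{(k_n,a_n)\}$. Let $\mathscr F$ and $\mu$ be as in Theorem 3.2, and assume* (A1)–(A3). *Then Algorithm 3.1 converges strongly to the unique solution of $\mathrm{VIP}_{\mathbb S}(\mathscr F,C)$.*

*Proof.* A point $z\in C$ minimizes $\psi$ over $C$ exactly when $z=P_C(z-\nabla\psi(z))$. The right side equals $Tz$, since $Tz\in C$. Thus $\mathbb S=\mathrm{Fix}(T)$, and Theorem 3.3 applies. □

## 5. Conclusion

Once the residual term is retained, the error estimate of Sahu and Yao yields their strong convergence theorem after a single passage to a weak limit. Retaining two consecutive residuals gives the same conclusion under (A1)–(A3) for continuous nearly asymptotically nonexpansive mappings with a fixed point, with the assumptions on $\mathscr F$ and $\mu$ unchanged.
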